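\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Layer}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{CoreSPECT without an Oracle: Minimax Optimal Clustering\\ in the Layered Core-Periphery Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Bae and Zhang introduced the layered core-periphery density model, in which each cluster is a dense core wrapped in sparser layers on an $m$-dimensional manifold. They showed that two clusters can be recovered with $o(1)$ error if an almost correct estimate of the layers is supplied.

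We remove this oracle and determine the optimal error. Our algorithm handles any number of clusters and layers, learns both numbers, and needs no separation condition on the cores beyond the width of the layers. If $\delta\le1$ is the alignment constant of the model and every layer is sampled at intensity $\Omega(n)$, its expected error is at most
\[
n^{-2/(m+1)}\exp\!\big(-\Omega(n(1-\delta)^{(m+1)/2})\big)
\]
up to a constant factor. We prove a lower bound of the same form, even for algorithms that are given the true layers.

Two consequences follow. First, the threshold for exact recovery is $1-\delta\asymp(\log n/n)^{2/(m+1)}$, polynomially below the gap $(\log n/n)^{1/m}$ required by guarantees for neighborhood graphs. Second, clusters that touch, with no density valley between them, are recovered with error $O(n^{-2/(m+1)})$. A subsampled version runs in near-linear time.
\end{abstract}

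\section{Introduction}

Clusters are often easy to tell apart at their centers and hard to tell apart at their edges. Mukherjee, Bae and Zhang~\cite{MBZ} formalized this as the Layered-core-periphery-density-model (${\sf LCPDM}$). Its central hypothesis is \emph{alignment}: the distance from a point to the previous layer of its own cluster is at most $\delta$ times its distance to the previous layer of any other cluster. Their CoreSPECT framework clusters the cores and then passes labels outward along nearest-neighbor edges.

Their main result \cite[Theorem 3]{MBZ} concerns two clusters with well-separated cores and $\delta<1$. Given layer-preserving estimates that capture a $1-o(1)$ fraction of each layer, the expected misclassification rate is $o(1)$. The estimates are an input, and their core-detection theorem assumes access to the exact density. They leave open how far the propagation step can be improved. We know of no later result for this model.

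General density-based theory settles only the easier instances. Connected components, spectral clustering and single linkage are known to be exact when the gap between clusters is larger in order than $(\log n/n)^{1/m}$, and for irregular clusters this is nearly optimal~\cite{AC}. Recent work shows that mutual nearest-neighbor graphs do join components below this scale~\cite{KDZ}. Guarantees for cluster trees~\cite{BNRSW} and Quickshift++~\cite{JJK} require a density valley, and gradient-guided density peak clustering~\cite{ZC} follows a density gradient. In the ${\sf LCPDM}$ the gap can be of order $1-\delta$, and the density is flat on both sides of it. The guarantees based on a gap therefore need $1-\delta\gtrsim(\log n/n)^{1/m}$.

We show that a point can be labeled without detecting the gap at all. It is enough to measure its distance to the next layer inward, and this can be done far below the spacing of the sample.

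\subsection{Contributions}

\begin{enumerate}
\item \textbf{An end-to-end guarantee.} We recover any number of clusters from the unlabeled points, without a density oracle or a layer oracle (Theorems~\ref{thm:layers} and~\ref{thm:main}). We drop the separation and balance conditions on the cores, equal layer widths, the bound $\ell\le m$ on the number of layers, and alignment of the inner layers. We also allow $\delta=1$.

\item \textbf{The optimal error and the exact recovery threshold.} We replace $o(1)$ by a finite-sample bound with no logarithmic factor, attained without knowing $\delta$. Theorem~\ref{thm:lower} matches it up to constants in the prefactor and the exponent. Thus the oracle of~\cite{MBZ} can improve only these constants.

\item \textbf{Near-linear time.} At the cost of $n^{-10}$ in the error, the algorithm runs in time $O(dn\log^2n)$ in ambient dimension $d$ (Theorem~\ref{thm:time}).
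\end{enumerate}

Several ingredients are borrowed. The inside-out strategy is that of~\cite{MBZ}, although we replace each of its steps. Our rule for finding cores follows~\cite{JK,JJK}. The exponent $2/(m+1)$, and the cells of thickness $h$ and radius $\sqrt h$ behind it, are classical in the estimation of smooth sets and level sets~\cite{MT,Tsy}; see~\cite{AAL} for manifolds with boundary. Our stopping rule is in the spirit of Lepski's method~\cite{Lep}, and the lower bound is an Assouad-type construction. The new parts are a distance tracker that has exponential tails at every scale on an unknown manifold, and the resulting characterization of the clustering error.

\section{Model formulation and the windowed framework}

Let $m,k,\ell\ge2$. Distances are Euclidean, $B(x,r)$ is an open ball, $\Vol$ is $m$-dimensional volume, and $V_m$ is the volume of the unit ball of $\R^m$. The \emph{reach} of a closed set is the largest $t$ such that every point at distance less than $t$ from the set has a unique nearest point in it.

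\begin{definition}[${\sf LCPDM}(k,\ell)$]\label{def:model}
Let $\M\subset\R^d$ be a connected smooth $m$-dimensional submanifold without boundary, closed as a subset. Cluster $i$ is a chain $\X_{i,0}\subset\dots\subset\X_{i,\ell-1}=\X_i$ of nonempty, bounded, connected open subsets of $\M$. The $k$ sets $\X_i$ are disjoint. The layers are $\Layer_{i,j}=\X_{i,j}\setminus\X_{i,j-1}$, with $\X_{i,-1}=\emptyset$. The sample $X$ has $n$ independent points, of which $n_{i,j}$ are uniform in $\Layer_{i,j}$. Put
\[
\lambda_{i,j}=n_{i,j}/\Vol(\Layer_{i,j})>0,\qquad A_i=\overline{\X_{i,\ell-2}}.
\]
For parameters $1<C\le2$, $0<\Delta\le W$, $0\le\delta\le1$, and $\eta=(C-1)/100$, we assume the following.
\begin{enumerate}
\item[(A1)] \emph{Density.} $\lambda_{i,j}\ge C\lambda_{i,j+1}$.
\item[(A2)] \emph{Width.} $\X_{i,j+1}$ contains every point of $\M$ at distance less than $\Delta$ from $\X_{i,j}$. Every point of $\X_i$ is within $W$ of $A_i$.
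\item[(A3)] \emph{Regularity.} $\M$ has reach at least $\tau:=W/\eta$, and $A_i$ has reach at least $4W$. At each boundary point $p$ of $\X_{i,\ell-2}$ in $\M$, some unit vector $\nu\in T_p\M$ satisfies $\M\cap B(p+\Delta\nu,\Delta)\subset\X_{i,\ell-2}$. Each point of each $\X_{i,j}$ is within $\Delta/20$ of some $w\in\M$ with $\M\cap B(w,\Delta/100)\subset\X_{i,j}$.
\item[(A4)] \emph{Alignment.} $\dist(x,\Layer_{i,\ell-2})\le\delta\dist(x,\Layer_{i',\ell-2})$ for $x\in\Layer_{i,\ell-1}$ and $i'\ne i$.
\end{enumerate}
\end{definition}

These are quantitative forms of hypotheses in~\cite{MBZ}. The two reach bounds express their assumption that the width is much smaller than the reaches. The other two conditions in (A3) hold for smooth domains when $\Delta$ is small compared with the reach of the layers. The last condition also holds for their outermost set, which is a union of geodesic balls. The densities of different clusters may be unrelated.

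We write
\[
\kappa=\frac{m+1}{2},\qquad \gamma=1-\delta,\qquad N=\Delta^m\min_i\lambda_{i,\ell-1}.
\]
The error $\err$ is the fraction of misclassified points under the best matching of output parts to clusters. The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $m$, $C$ and $W/\Delta$, and not on $k$, $\ell$, $d$ or $\delta$.

\subsection{The windowed framework}

The algorithm receives $X$, $m$, $C$, $\Delta$ and $W$. From now on we rescale so that $\Delta=1$. The small constants $r$ and $h_0$ are fixed in Appendix~\ref{app:proofs}.

\subsubsection{Step 1: Finding one seed in each core}

For sample points $z$ and $x$ define
\[
\pi(z)=\frac{|X\cap B(z,r)|}{V_mr^m},\qquad \Pi(x)=\max\{\pi(z):z\in X,\ \|z-x\|\le0.06\}.
\]
Rank the points by $\Pi$, breaking ties by a fixed order. Let $H$ be the graph joining sample points at distance at most $1/5$, and let $H_\theta$ be its subgraph induced by $\{\Pi\ge\theta\}$. A point $x$ is a \emph{seed} if it is the top-ranked point of its component in $H_{\Pi(x)/\sqrt C}$.

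\subsubsection{Step 2: Growing the layers}

For each seed $x_i$ put $\theta_{i,0}=\Pi(x_i)/\sqrt C$. In round $j=0,1,\dots$, let $S_{i,j}$ be the component of $x_i$ in $H_{\theta_{i,j}}$, and put
\[
\theta_{i,j+1}=C^{-1/2}\min\{\Pi(x):x\in X,\ \dist(x,S_{i,j})\le1/2\}.
\]
Stop at the first round $j$ in which some $S_{i,j}$ is a whole component of $H$. Until then every set grows strictly, so there are at most $n$ rounds. Return $G_i=S_{i,j-1}$ and $\theta_i=\theta_{i,j-1}$. (If $j=0$, output an arbitrary clustering.)

\begin{theorem}[Core and layer detection]\label{thm:layers}
With probability at least $1-Kne^{-cN}$, there are exactly $k$ seeds and Step 2 stops in round $\ell-1$. Moreover, after renumbering the seeds, for all $i$ and all $j\le\ell-2$,
\[
X\cap\X_{i,j}\subset S_{i,j}\subset\{x:\dist(x,\X_{i,j})<0.07\},\qquad \sqrt C\,\theta_{i,j}\in(1\pm3\eta)\lambda_{i,j}.
\]
\end{theorem}

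The proof is in Appendix~\ref{app:layers}. It remains to label the outermost layers, for which $G_i$ is too coarse an estimate of $A_i$.

\subsubsection{Step 3: Testing thin windows}

For a point $x$ to be labeled, a point $z$, and a scale $h$, define the \emph{window}
\[
T_h(x,z)=\big\{y\in\M:\ \|y-z\|\le\sqrt h/5,\ \ h\le\|y-x\|-\|z-x\|\le2h\big\}.
\]
This is a thin piece of a spherical shell around $x$, just behind $z$. Its volume is close to $v_h=V_{m-1}(\sqrt h/5)^{m-1}h\asymp h^\kappa$. We say that $z$ \emph{passes} for cluster $i$ at scale $h$ if $|X\cap T_h(x,z)|\ge\theta_iv_h$.

Near the point of $A_i$ closest to $x$, the shell is automatically almost parallel to the boundary of $A_i$. No tangent space or normal direction has to be estimated.

\subsubsection{Step 4: Expanding the clustering from coarse to fine}

If $\dist(x,G_i)\le1/2$ for some $i$, give $x$ the label $i$. Otherwise let
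\[
I(x)=\{i:\dist(x,G_i)\le\min\nolimits_{i'}\dist(x,G_{i'})+1/5\}.
\]
Run through the scales $h=2^{-s}h_0$ for $s=0,\dots,\lceil\log_2n\rceil$, maintaining a point $z_i$ for each $i\in I(x)$.
\begin{enumerate}
\item At scale $h_0$ the \emph{candidates} for $i$ are the points of $G_i$. At a later scale they are the $z\in X$ with $\|z-z_i\|\le12\sqrt{Wh}$ and $\big|\|z-x\|-\|z_i-x\|\big|\le6h$.
\item Replace $z_i$ by the passing candidate nearest to $x$.
\item If some $i$ has $\|z_i-x\|+4h<\|z_{i'}-x\|$ for all other $i'\in I(x)$, give $x$ the label $i$ and stop.
\end{enumerate}
If some $i$ has no passing candidate, or the scales run out, label $x$ arbitrarily. All four steps use only pairwise distances and take polynomial time.

\subsection{Guarantees for the combined framework}

\begin{theorem}[Oracle-free clustering in the ${\sf LCPDM}$]\label{thm:main}
Let $X$ be drawn from ${\sf LCPDM}(k,\ell)$ with $N\ge K\log n$. Then Steps 1--4 satisfy
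\[
\E[\err]\le K\,N^{-2/(m+1)}\exp\!\big(-cN(1-\delta)^{(m+1)/2}\big).
\]
In particular, if $1-\delta\ge K(\log n/N)^{2/(m+1)}$, they recover all clusters exactly with probability at least $1-n^{-5}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{The condition on $N$.} Under the full hypotheses of~\cite{MBZ}, this condition excludes only trivial instances. There $k=2$, $\ell\le m$, all layers have width $W\ll\tau$, consecutive densities differ by a factor less than $2$, and the cores have diameter at most $\alpha/2$, where $\alpha$ is the distance between them.

If $\alpha>8\ell W$, each cluster has diameter at most $\alpha/2+2\ell W<\alpha-2\ell W\le\dist(\X_0,\X_1)$. Assigning each point to the nearer member of a farthest pair is then exact. If $\alpha\le8\ell W$, each cluster has volume $O(W^m)$ and its densities differ by a factor at most $2^m$. Then $N$ is at least a constant times the size of the smaller cluster, so $N=\Omega(n)$ for clusters of comparable size.

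\paragraph{Computational efficiency.} Few points reach the fine scales, and the coarse scales need only a subsample. Appendix~\ref{app:time} uses this to prove the following.

\begin{theorem}[Near-linear time]\label{thm:time}
Suppose $N\ge\beta n$ for a known constant $\beta>0$, on which constants may now depend. A randomized version of Steps 1--4 satisfies the error bound of Theorem~\ref{thm:main} up to an additive $n^{-10}$. With probability at least $1-n^{-5}$ it runs in time $O(dn\log^2n)$.
\end{theorem}

\paragraph{Optimality.} The next theorem, proved in Appendix~\ref{app:lower}, limits every possible propagation rule. Its constants depend on $m$, $\ell$ and $C$.

\begin{theorem}[Lower bound, even with the oracle]\label{thm:lower}
Let $n\ge K$ and $1-c\le\delta\le1$. There is a finite family of ${\sf LCPDM}(2,\ell)$ instances with $\M=\R^m$, $\Delta=1$, $W=10$ and $N\ge cn$ for which the following holds. Consider any algorithm, even one that is told the layer of every point and the cluster of every point outside the outermost layers.
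\begin{enumerate}
\item[(a)] On some instance, $\E[\err]\ge c\,n^{-2/(m+1)}\exp\big(-Kn(1-\delta)^{(m+1)/2}\big)$.
\item[(b)] If $1-\delta\le c(\log n/n)^{2/(m+1)}$, then on some instance its probability of exact recovery is $o(1)$.
\end{enumerate}
The instances have equal layer widths, are aligned at every layer, and have core diameters less than half the distance between the cores, as in~\cite{MBZ}.
\end{theorem}

\section{Conclusion}

When $N\asymp n$ and $\delta$ is near $1$, the difficulty of the ${\sf LCPDM}$ is governed by the single quantity $n(1-\delta)^{(m+1)/2}$. While it is bounded, the minimax error is of order $n^{-2/(m+1)}$. The error then decays exponentially in it, and exact recovery becomes possible when it reaches order $\log n$. None of this requires knowing the layers in advance. Appendix~\ref{app:limits} lists what remains open.

\appendix
\section{Complete Proofs}\label{app:proofs}

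Recall that $\Delta=1\le W$ and $\tau\ge100W$. Let $P_p$ be the orthogonal projection onto $T_p\M$. Let $\lambda(y)$ equal $\lambda_{i,j}$ on $\Layer_{i,j}$ and $0$ outside the clusters. We use these standard facts about reach.

\begin{fact}[\cite{Fed}, 4.8, 4.9, 4.18]\label{fact:reach}
A closed set $S$ has reach at least $t$ if and only if, for all $p,y\in S$, the distance from $y-p$ to the tangent cone of $S$ at $p$ is at most $\|y-p\|^2/(2t)$. In that case, if $\dist(x,S)<t$ and $p$ is the nearest point to $x$, then $\langle x-p,y-p\rangle\le\|x-p\|\|y-p\|^2/(2t)$ for all $y\in S$. For $\rho<t$, the closed $\rho$-neighborhood of $S$ has reach at least $t-\rho$.
\end{fact}

\begin{fact}[Local charts; see \cite{NSW,BLW}]\label{fact:chart}
For $p\in\M$ there is a smooth map $\Phi_p(v)=p+v+F_p(v)$ from $\{v\in T_p\M:\|v\|\le\tau/8\}$ into $\M$, with $F_p(v)\perp T_p\M$, $F_p(0)=0$ and $\|DF_p(v)\|\le2\|v\|/\tau$. Its image contains $\M\cap B(p,\tau/8)$.
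\end{fact}

Thus $c\rho^m\le\Vol(\M\cap B(p,\rho))\le K\rho^m$ for $\rho\le12W$. We fix $r=r(m,C)\le10^{-3}$ so that $\Vol(\M\cap B(p,r))\in(1\pm\eta)V_mr^m$ for all $p\in\M$. By (A3) each core has volume at least $c$, so every $\lambda_{i,j}$, and hence $N$, is at most $Kn$.

The number $Y$ of samples in a fixed set is a sum of independent indicators. For $0<\epsilon\le1$, Chernoff's inequality gives $\Pr[Y\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}$ if $\E Y\le\mu$, and $\Pr[Y\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$ if $\E Y\ge\mu$. Conditioning on the positions of two samples changes $Y$ by at most $2$, which we absorb in the constants.

Finally, $\sqrt C\ge1+40\eta$ and $\eta\le0.01$. Hence, for any $\lambda>0$,
\begin{equation}\label{eq:thr}
\sqrt C\,\theta\in(1\pm3\eta)\lambda\quad\Longrightarrow\quad(1+25\eta)\lambda/C\le\theta\le(1-25\eta)\lambda.
\end{equation}

\subsection{Detecting the cores and the layers}\label{app:layers}

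Let $\mathcal E$ be the event that both of the following hold.
\begin{enumerate}
\item[(E1)] Every sample $z$ satisfies $(1-3\eta)\inf\lambda\le\pi(z)\le(1+3\eta)\sup\lambda$, with the infimum and supremum taken over $\M\cap B(z,r)$.
\item[(E2)] Every set $\M\cap B(y,r)$ with $y\in\M$ that lies in $\bigcup_i\X_i$ contains a sample.
\end{enumerate}
In (E1) the supremum is at least $N$, and the infimum is $0$ or at least $N$. So (E1) fails for a given sample with probability at most $Ke^{-cN}$.

For (E2), take a maximal $r/2$-separated set of the centers in question. The balls of radius $r/4$ around them are disjoint and each has at least $cN$ samples in expectation, so there are at most $Kn/N$ centers. Each ball of radius $r/2$ around them is empty with probability at most $e^{-cN}$, and (E2) holds if none is empty. Thus $\Pr[\mathcal E^c]\le Kne^{-cN}$, a bound that is trivial if $N<1$.

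\begin{proof}[Proof of Theorem~\ref{thm:layers}]
Assume $\mathcal E$. We record four consequences.

(P1) \emph{Each $y\in\X_{i,j}$ is within $0.051$ of a sample $z\in\X_{i,j}$ with $\pi(z)\ge(1-3\eta)\lambda_{i,j}$.} Take $w$ from (A3), take a sample $z\in B(w,r)$, and apply (E1). In particular $\Pi\ge(1-3\eta)\lambda_{i,j}$ on $X\cap\X_{i,j}$.

(P2) \emph{For each sample $x$ there is $y\in\M\cap B(x,0.07)$ with $\Pi(x)\le(1+3\eta)\lambda(y)$.} This follows from (E1).

(P3) \emph{$X\cap\X_{i,j}$ is connected in $H$.} The balls of radius $0.06$ around these samples cover the connected set $\X_{i,j}$.

(P4) \emph{If $j\le\ell-2$ and $\sqrt C\,\theta\in(1\pm3\eta)\lambda_{i,j}$, then one component of $H_\theta$ contains $X\cap\X_{i,j}$, and all its points are at distance less than $0.07$ from $\X_{i,j}$.} The first claim follows from (P1), (P3) and~\eqref{eq:thr}. If a sample $x$ has $\dist(x,\X_{i,j})\in[0.07,0.9]$, then $\M\cap B(x,0.07)\subset\Layer_{i,j+1}$ by (A2). So $\Pi(x)\le(1+3\eta)\lambda_{i,j}/C<\theta$. No edge of $H$ can jump over this range.

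\emph{Seeds.} Let $x_i$ be the top-ranked sample at distance less than $0.07$ from $\X_{i,0}$. By (P1) and (P2), $\Pi(x_i)\in(1\pm3\eta)\lambda_{i,0}$, and $x_i$ equals or is adjacent to a core sample. By (P4), $x_i$ is a seed. These seeds are distinct by (A2).

Conversely, let $x$ be a seed, and let the point $y$ of (P2) lie in $\Layer_{i,j}$. Then $\Pi(x)/\sqrt C\le(1-3\eta)\lambda_{i,j}$. By (P1) and (P3), the component of $x$ at this threshold contains $X\cap\X_{i,j}$. If $j\ge1$, the core samples in this component outrank $x$, a contradiction. So $j=0$, and $x_i$ ranks at least as high as $x$. The component then contains $x_i$, which forces $x=x_i$.

\emph{Growth.} Suppose $j\le\ell-2$ and $\sqrt C\,\theta_{i,j}\in(1\pm3\eta)\lambda_{i,j}$, as is true for $j=0$. Then (P4) gives both inclusions for $S_{i,j}$. All samples within $1/2$ of $S_{i,j}$ lie in $\X_{i,j+1}$, so they have $\Pi\ge(1-3\eta)\lambda_{i,j+1}$.

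Since $\M$ is connected and $k\ge2$, some point of $\M$ is at distance exactly $0.1$ from $\X_{i,j}$. By (E2) a sample $x^*$ lies within $r$ of it. This sample is outside $S_{i,j}$, is adjacent to $S_{i,j}$ by (P1), and has $\Pi(x^*)\le(1+3\eta)\lambda_{i,j+1}$ by (P2). Hence $S_{i,j}$ is not a whole component of $H$, and $\sqrt C\,\theta_{i,j+1}\in(1\pm3\eta)\lambda_{i,j+1}$. This completes the induction.

In round $\ell-1$, take $i$ with $\lambda_{i,\ell-1}=N$. Every sample has $\Pi\ge(1-3\eta)N\ge\theta_{i,\ell-1}$. So $S_{i,\ell-1}$ is a whole component of $H$, and Step 2 stops.
\end{proof}

By (P1) and the two inclusions, on $\mathcal E$ we have
\begin{equation}\label{eq:coarse}
|\dist(x,G_i)-\dist(x,A_i)|\le0.07\qquad\text{for all $x$ and $i$.}
\end{equation}

\subsection{The geometry of the windows}

\begin{lemma}\label{lem:vol}
There is $\rho_0=\rho_0(m,C)\le0.01$ with the following property. Let $x,z\in\M$ with $\|z-x\|\in[1/4,2W]$, let $\rho\le\rho_0$, and let $J$ be an interval. The set
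\[
\{y\in\M:\|y-z\|\le\rho,\ \|y-x\|-\|z-x\|\in J\}
\]
has volume at most $(1+\eta)V_{m-1}\rho^{m-1}|J|$. If $J\subset[0,\rho_0\rho]$, its volume is at least $(1-\eta)V_{m-1}\rho^{m-1}|J|$.
\end{lemma}

\begin{proof}
Here $K$ depends only on $m$. Use the chart $\Phi_z$, with coordinates $v=(v_1,v')$ whose first axis $e_1$ points along $P_z(z-x)$. Let $\varphi(v)=\|\Phi_z(v)-x\|-\|z-x\|$.

By Fact~\ref{fact:reach}, the normal component of $(z-x)/\|z-x\|$ has length at most $\eta$. So $\nabla\varphi(0)=\sigma e_1$ with $1-\eta^2\le\sigma\le1$. For $\|v\|\le\rho$, Fact~\ref{fact:chart} and $\|z-x\|\ge1/4$ give $\|\nabla\varphi(v)-\sigma e_1\|\le K\rho$, and the Jacobian of $\Phi_z$ lies in $[1,1+K\rho]$. On each line parallel to $e_1$ in this ball, $\varphi$ increases with slope at least $\sigma-K\rho$. Integrating over $\|v'\|\le\rho$ gives the upper bound for small $\rho_0$.

For the lower bound, fix $\epsilon>0$ with $(1-\epsilon)^{m-1}\ge1-\eta/2$. Let $\|v'\|\le(1-\epsilon)\rho$. For small $\rho_0$, the segment $|v_1|\le\epsilon\rho/2$ is mapped by $\Phi_z$ into $B(z,\rho)$. Along it $\varphi=\sigma v_1\pm K\rho^2$, so $\varphi$ covers $[0,\epsilon\rho/4]\supset J$, with slope at most $1+K\rho$. Integrating over $v'$ finishes the proof.
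\end{proof}

We define $h_0$ by $23\sqrt{Wh_0}=\rho_0$. Then $\Vol(T_h(x,z))\in(1\pm\eta)v_h$ whenever $h\le h_0$ and $\|z-x\|\in[1/4,2W]$.

\begin{lemma}\label{lem:cap}
Let $x\in\M$ with $R=\dist(x,A_i)\in[1/4,2W]$, and let $p$ be its nearest point in $A_i$.
\begin{enumerate}
\item[(a)] $p$ is a boundary point of $\X_{i,\ell-2}$, and $\dist(p,\X_{i,\ell-3})\ge1$.
\item[(b)] If $h\le h_0$, and $z=p$ or $z\in T_h(x,p)$, then $T_h(x,z)\subset\Layer_{i,\ell-2}$.
\item[(c)] If $a\in A_i$ and $\|a-x\|\le R+t$ with $0\le t\le1$, then $\|a-p\|^2\le10Wt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fact~\ref{fact:reach} gives $P_p(p-x)\ne0$, so $p$ is not a local minimum of $\|\cdot-x\|$ on $\M$. Hence $p\notin\X_{i,\ell-2}$, and the second claim follows from (A2).

(b) Take $\nu$ from (A3). A curve in $\M$ leaving $p$ with velocity $e$, where $\langle e,\nu\rangle>0$, enters $B(p+\nu,1)$ and hence $A_i$. So $\langle e,p-x\rangle\ge0$ for all such $e$. This forces $P_p(p-x)=\alpha\nu$ with $0\le\alpha\le R$.

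Let $y\in\M\setminus\X_{i,\ell-2}$. Since $y\notin B(p+\nu,1)$, we have $2\langle y-p,\nu\rangle\le\|y-p\|^2$. Bounding the normal components of $y-p$ and $p-x$ by Fact~\ref{fact:reach},
\[
\|y-x\|^2-R^2\le\|y-p\|^2+2\alpha\langle y-p,\nu\rangle+2\cdot\frac{\|y-p\|^2}{2\tau}\cdot\frac{R^2}{2\tau}\le(2+R)\|y-p\|^2.
\]
As $R\ge1/4$, it follows that $\|y-x\|\le R+5\|y-p\|^2$.

Every $y\in T_h(x,z)$ violates this inequality, because $\|y-x\|\ge R+h$ and $5\|y-p\|^2\le4h/5$. So $y\in\X_{i,\ell-2}$, and $y\notin\X_{i,\ell-3}$ by (a).

(c) Since $A_i$ has reach at least $4W\ge2R$, Fact~\ref{fact:reach} gives $\|a-x\|^2\ge R^2+\|a-p\|^2/2$. Hence $\|a-p\|^2\le2(2Rt+t^2)\le10Wt$.
\end{proof}

\subsection{Tracking the distance to the next layer}

Fix a sample $x$ and condition on its position. Call $i$ \emph{relevant} if $R=\dist(x,A_i)\in[0.4,1.5W]$. There are at most $K$ relevant clusters, since each contains a unit ball of $\M$ inside $B(x,3W)$. For a relevant $i$, let $p$ be the nearest point of $A_i$ and write $\lambda=\lambda_{i,\ell-2}$. Define
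\begin{align*}
Z_{h_0}&=\{z\in\M:\dist(z,A_i)\le0.07,\ \|z-x\|\le R+2h_0\},\\
Z_h&=\{z\in\M:\|z-p\|\le22\sqrt{Wh},\ |\|z-x\|-R|\le10h\}\qquad(h<h_0).
\end{align*}
Every $z\in Z_h$ has $\dist(z,A_i)\le0.07$ and $\|z-x\|\in[1/4,2W]$. Also $\Vol(Z_h)\le Kv_h$, by Lemma~\ref{lem:vol} for $h<h_0$ and trivially for $h=h_0$. Let $\mathcal F_h(x,i)$ be the event that:
\begin{enumerate}
\item[(F1)] $T_h(x,p)$ contains a sample;
\item[(F2)] every sample $z\in T_h(x,p)$ has $|X\cap T_h(x,z)|\ge(1-25\eta)\lambda v_h$;
\item[(F3)] every sample $z\in Z_h$ with $T_h(x,z)\cap A_i=\emptyset$ has $|X\cap T_h(x,z)|<(1+25\eta)\lambda v_h/C$.
\end{enumerate}
This event does not depend on any choice made by the algorithm.

\begin{lemma}\label{lem:track}
For every relevant $i$ and every scale $h$, we have $\Pr[\mathcal F_h(x,i)^c\mid x]\le Ke^{-cNh^\kappa}$. Suppose that $\mathcal E$ holds, that $i\in I(x)$, and that $\mathcal F_{h'}(x,i)$ holds for all scales $h'\ge h$. If Step 4 reaches scale $h$, it finds a passing candidate for $i$, and the updated point satisfies
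\begin{equation}\label{eq:inv}
\big|\|z_i-x\|-R\big|\le2h,\qquad\|z_i-p\|\le7\sqrt{Wh}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cap}(b), the windows in (F1) and (F2) lie in $\Layer_{i,\ell-2}$, and each has volume $(1\pm\eta)v_h$. Chernoff's inequality and a union bound over samples show that (F1) or (F2) fails with probability at most $K(1+\lambda v_h)e^{-c\lambda v_h}$.

A window in (F3) lies within $0.08$ of $A_i$ and misses $A_i$. So it lies in $\Layer_{i,\ell-1}$, and its expected count is at most $(1+\eta)\lambda v_h/C$. Its base point $z$ is in $\X_i$. It is not in $\X_{i,\ell-3}$, since otherwise the nonempty window would lie in $A_i$ by (A2). The expected number of such samples $z$ is therefore at most $\lambda\Vol(Z_h)\le K\lambda v_h$, and (F3) obeys the same bound. Since $\lambda\ge N$, the first claim follows.

We prove~\eqref{eq:inv} by induction over the scales. At scale $h_0$, the samples in $T_{h_0}(x,p)$ lie in $\X_{i,\ell-2}$, so they are candidates. At a scale $h<h_0$, the previous $z_i$ is within $10\sqrt{Wh}$ of $p$, and its distance to $x$ is $R\pm4h$. So the samples in $T_h(x,p)$ are again candidates, and all candidates lie in $Z_h$.

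By (F1), (F2) and~\eqref{eq:thr}, some sample in $T_h(x,p)$ passes. Hence the new $z_i$ has $\|z_i-x\|\le R+2h$, and it lies in $Z_h$ (also when $h=h_0$). Because $z_i$ passes, (F3) and~\eqref{eq:thr} show that its window contains some $a\in A_i$. Then
\[
R\le\|a-x\|\le\|z_i-x\|+2h\le R+4h.
\]
This proves the first inequality in~\eqref{eq:inv}. Lemma~\ref{lem:cap}(c) gives $\|z_i-p\|\le\sqrt{40Wh}+\sqrt h/5\le7\sqrt{Wh}$.
\end{proof}

\subsection{Correctness of the combined framework}\label{app:main}

For $x\in\Layer_{i,\ell-1}$ define the \emph{margin}
\[
g(x)=\min\Big\{1,\ \min_{i'\ne i}\dist(x,A_{i'})-\dist(x,A_i)\Big\}.
\]

\begin{lemma}\label{lem:band}
We have $g\ge\gamma$. For all $t>0$, $\Vol\{x\in\Layer_{i,\ell-1}:g(x)\le t\}\le Kt\Vol(\X_i)$.
\end{lemma}

\begin{proof}
Let $R'=\dist(x,A_{i'})$. By (A2) and disjointness, $R'\ge1$. If $R'>2W$, then $R'-\dist(x,A_i)\ge1$. Otherwise Lemma~\ref{lem:cap}(a) shows that $R'=\dist(x,\Layer_{i',\ell-2})$. Then (A4) gives $R'-\dist(x,A_i)\ge\gamma R'\ge\gamma$.

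For the volume bound we may assume $t<1$. Fix a maximal $1/20$-separated subset of $\M$, and let $A^*=\bigcup_{i'\ne i}A_{i'}$. Suppose $g(x)\le t$. The nearest points to $x$ in $A_i$ and in $A^*$ are at distance between $1$ and $3W$ from each other. Choose net points $o,o'$ within $1/20$ of them. Then $0.9\le\|o-o'\|\le4W$ and $\|x-o\|\le2W$. Define
\[
A'=A_i\cap\overline{B(o,1/20)},\qquad A''=A^*\cap\overline{B(o',1/20)},\qquad \Gamma(y)=\dist(y,A'')^2-\dist(y,A')^2.
\]
Then $0\le\Gamma(x)\le3Wt$.

Let $e$ be the unit vector along $P_o(o-o')$. By Fact~\ref{fact:reach}, $\langle e,o-o'\rangle\ge0.99\|o-o'\|$. Take $y=\Phi_o(v)$ and $y'=\Phi_o(v+se)$, with $s>0$ and both arguments of norm at most $2W$. By Fact~\ref{fact:chart}, $y'-y=s(e+\xi)$ with $\|\xi\|\le0.04$. Let $a\in A'$ be nearest to $y$, and let $b\in A''$ be nearest to $y'$. Then
\[
\Gamma(y')-\Gamma(y)\ge2\langle y'-y,a-b\rangle\ge2s\,(0.95\|o-o'\|-0.104)\ge s.
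\]
By Fubini's theorem, the points $x$ assigned to a given pair $(o,o')$ occupy volume at most $Kt$.

The sets $\M\cap B(o,1/40)$ are disjoint and lie in $\X_i$, so there are at most $K\Vol(\X_i)$ choices of $o$. For each there are at most $K$ choices of $o'$. Summing over the pairs proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\mathcal E$. A sample within $1/2$ of $G_i$ is within $0.57$ of $A_i$, so it lies in $\X_i$ and is labeled correctly. This covers all samples in $\X_{i,\ell-2}$.

Let $x\in\Layer_{i,\ell-1}$ be any other sample. By~\eqref{eq:coarse} and $g(x)\ge0$, we have $i\in I(x)$. Every $i'\in I(x)$ has $0.43\le\dist(x,A_{i'})\le W+0.34$, so it is relevant.

Let $h$ be the largest scale with $8h<g(x)$. If it exists, then $h\ge c\,g(x)$. Suppose $\mathcal F_{h'}(x,i')$ holds for all relevant $i'$ and all scales $h'\ge h$. At each such scale that is reached, \eqref{eq:inv} gives
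\[
\|z_{i'}-x\|-\|z_i-x\|\ge g(x)-4h'\ge-4h'\qquad\text{for all } i'\in I(x)\setminus\{i\}.
\]
So Step 4 cannot stop with a wrong label at these scales. At scale $h$ the difference exceeds $4h$, so by then it has stopped with label $i$. Summing the probabilities in Lemma~\ref{lem:track} over the dyadic scales,
\begin{equation}\label{eq:point}
\Pr[\mathcal E\text{ holds and $x$ is mislabeled}\mid x]\le Ke^{-cNg(x)^\kappa}.
\end{equation}
The sum is dominated by its first term when $Nh^\kappa\ge1$, and otherwise~\eqref{eq:point} is trivial. It is also trivial if $h$ does not exist, since then $g(x)\le8h_0/n$ and $N\le Kn$.

By Lemma~\ref{lem:band} and integration by parts,
\[
\int_{\Layer_{i,\ell-1}}e^{-cNg^\kappa}\le K\Vol(\X_i)\,e^{-cN\gamma^\kappa/2}\int_0^\infty e^{-cNt^\kappa/2}\,dt\le K\Vol(\X_i)\,N^{-1/\kappa}e^{-cN\gamma^\kappa/2}.
\]
Multiply by $\lambda_{i,\ell-1}/n$ and sum over $i$, using $\sum_i\lambda_{i,\ell-1}\Vol(\X_i)\le n$. This bounds the expected error on $\mathcal E$. When $N\ge K\log n$, the remaining term $\Pr[\mathcal E^c]\le Kne^{-cN}$ is at most $KN^{-1/\kappa}e^{-cN/4}$, and it is absorbed because $\gamma\le1$. The exact recovery statement follows from $\Pr[\err>0]\le n\,\E[\err]$.
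\end{proof}

\subsection{Runtime analysis}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We may assume that $n$ is large. Give each sample an independent uniform mark in $[0,1]$. Let $X_h$ consist of the samples with mark at most $q_h=\min\{1,K_1\log n/(nh^\kappa)\}$, for a large constant $K_1$. Run Steps 1 and 2 on $X_{h_0}$. At scale $h$, use only $X_h$ for candidates and counts. Divide each count by the corresponding sampling rate.

\emph{Error.} Counts are still sums of independent indicators, with intensities multiplied by $q_h$. So the probability bounds above hold with $q_hN$ in place of $N$. Let $h_*$ be the smallest scale with $q_{h_*}<1$, so that $h_*^\kappa\asymp\log n/n$. For large $K_1$, with probability at least $1-n^{-10}$, the event $\mathcal E$ and all events $\mathcal F_h(x,i)$ with $h\ge h_*$ hold. Smaller scales use the whole sample. By~\eqref{eq:coarse}, samples of $\X_{i,\ell-2}$ outside $X_{h_0}$ are also labeled correctly. The proof of Theorem~\ref{thm:main} now gives the error bound.

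\emph{Range queries.} We use nested nets, as in~\cite{KL}. Let $Y_{h_0}\subset Y_{h_0/2}\subset\cdots$ be maximal $\sqrt h$-separated subsets of $X$. Give each point of $Y_{h/2}$ a parent in $Y_h$ within distance $\sqrt h$. Store each point of $X_h$ at a point of $Y_h$ within distance $\sqrt h$. Since $\sum_i\Vol(\X_i)\le1/\beta$, condition (A3) gives $k=O(1)$ and $|Y_{h_0}|=O(1)$.

By volume packing, $O(1)$ points of $Y_h$ lie within $14\sqrt{Wh}$ of a given sample. Their parents lie within $14\sqrt{2Wh}$ of it. So they can be found top-down with $O(\log n)$ distance evaluations. The same query builds the nets greedily, level by level, with $O(n\log^2n)$ evaluations. For $h<h_0$, the query at $z_i$ retrieves all candidates and the contents of their windows.

\emph{Cost.} The counts below hold simultaneously with probability $1-O(n^{-10})$, by Chernoff's inequality. We have $|X_{h_0}|=O(\log n)$. So Steps 1 and 2 use polylogarithmically many evaluations, and scale $h_0$ uses $O(\log^2n)$ per point.

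For $h<h_0$ let $\bar h=\max\{h,h_*\}$. A point that reaches scale $h$ has $g(x)\le16\bar h$. By Lemma~\ref{lem:band} there are $O(n\bar h)$ such points. For each of them, $z_i$ is within $O(\sqrt{\bar h})$ of $p$ and at distance $R\pm O(\bar h)$ from $x$. This is~\eqref{eq:inv} down to scale $h_*$, and below $h_*$ the permitted moves form geometric series.

All intensities are $O(n)$, and $q_hn\bar h^\kappa=O(\log n)$. Hence the range query scans $O(\log n/\sqrt{\bar h})$ points. By Lemma~\ref{lem:vol}, only $O(\log n)$ of them have distance $R\pm O(\bar h)$ from $x$. (If $\bar h$ is too large for the lemma, then $|X_h|=O(\log n)$ anyway.) Only these can be candidates or lie in windows, so the tests cost $O(\log^2n)$. The total number of evaluations is
\[
O(n\log^2n)+\sum_hO(n\bar h)\big(\log n/\sqrt{\bar h}+\log^2n\big)=O(n\log^2n),
\]
and each takes time $O(d)$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

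We bend the interface between two clusters in many small cells. The sample sizes $n_{i,j}$ are known, and they could reveal the label of a single ambiguous point. We therefore hide a \emph{pair} of points in a cell, whose labels can be exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The interface.} Write points as $(u,y)\in\R^{m-1}\times\R$. Put
\[
h=\max\{10\gamma,n^{-1/\kappa}\},\qquad r_j=2+10j,\qquad b=r_{\ell-1}+h,\qquad b_0=-b,\quad b_1=b.
\]
By the hypotheses on $n$ and $\delta$, we may assume that $h$ is smaller than any given constant.

Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)^{m-1}$, odd in its first coordinate, with $\max\psi=4$. Let $\rho=L\sqrt h$ for a large constant $L$. Place $\Theta(\rho^{-(m-1)})$ disjoint open axis-parallel cubes $Q$, of side $\rho$ and center $u_Q$, in $\{\|u\|\le1/2\}$. For a vector of signs $\omega=(\omega_Q)$ define
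\[
\phi(u)=h\sum_Q\omega_Q\,\psi\big((u-u_Q)/\rho\big).
\]
Then $|\phi|\le4h$ and $\|\nabla\phi\|\le K\sqrt h\le1$. Choose $L$ so that $\|\nabla^2\phi\|\le\epsilon:=1/(1000\ell)$. By Fact~\ref{fact:reach}, the graph of $\phi$ has reach at least $1/\epsilon$. Let $s$ be the signed distance to this graph, positive above it.

For $|t|\le2b$, the set $\{s=t\}$ is the normal offset of the graph. The offset of $(u,\phi(u))$ has horizontal coordinate
\[
\Psi_t(u)=u-t\,\nabla\phi(u)\big/\sqrt{1+\|\nabla\phi(u)\|^2}.
\]
Since $\|D\Psi_t-I\|\le0.02$, this map is a diffeomorphism of $\R^{m-1}$. It is the identity off the cubes and near their boundaries, so it maps each cube onto itself. Hence $\{s=t\}$ is the graph of a function $\phi_t$ with $\nabla\phi_t\circ\Psi_t=\nabla\phi$, and
\[
\|\nabla^2\phi_t\|\le2\epsilon,\qquad|\phi_t-t|\le4h+|t|\sup\|\nabla\phi\|^2\le K_2h
\]
for a constant $K_2\ge4$. Off the cubes $\phi_t=t$. Over $Q$, the function $\phi_t$ depends only on $\omega_Q$, and flipping $\omega_Q$ reflects it in the first coordinate about $u_Q$.

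\emph{The instances.} For $i\in\{0,1\}$, let $\Sigma_i$ be the graph of $\phi_{b_i}$ over $\|u\|\le1$, and let
\[
\X_{i,j}=\{x:\dist(x,\Sigma_i)<r_j\}.
\]
All layers have width $10$, so (A2) holds. By Fact~\ref{fact:reach}, $\Sigma_i$ has reach at least $1/(2\epsilon)$, and so $A_i$ has reach at least $40$. The rest of (A3) holds because $\X_{i,j}$ is the open $r_j$-neighborhood of a compact set, with $r_j\ge2$.

As $s$ is $1$-Lipschitz, $\dist(\Sigma_0,\Sigma_1)\ge2b$, and the clusters are disjoint. For $j\ge1$, a point of $\Layer_{i,j}$ is within $10$ of $\Layer_{i,j-1}$. Its distance to $\Layer_{1-i,j-1}$ is at least $2b-r_j-r_{j-1}\ge10+2h$. The ratio is at most $1/(1+2\gamma)\le\delta$, so every layer is aligned. The cores have diameter at most $7$ and are at distance at least $20$.

Next we determine how the sets depend on $\omega$. Let $x=(u,y)$. If $\|u\|\le1$, moving along the normal through $x$ shows that $x\in\X_{i,j}$ exactly when $|s(x)-b_i|<r_j$. Equivalently, $\phi_{b_i-r_j}(u)<y<\phi_{b_i+r_j}(u)$.

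If $\|u\|>1$, let $\bar u=u/\|u\|$. Taylor's formula at $\bar u$ gives, for $\|u'\|\le1$,
\[
\|x-(u',\phi_{b_i}(u'))\|^2\ge\|x-(\bar u,b_i)\|^2+(1-2\epsilon|y-b_i|)\|u'-\bar u\|^2.
\]
So either $(\bar u,b_i)$ is the nearest point of $\Sigma_i$, or $|y-b_i|>1/(2\epsilon)$ and $x\notin\X_i$. In both cases the layer of $x$ does not depend on $\omega$.

Thus $\omega_Q$ affects the layers only inside the zone
\[
D_Q=Q\times\bigcup_{t\in\{b_i\pm r_j\}}[t-K_2h,\ t+K_2h],
\]
which has volume at most $Kh^\kappa$. By reflection and translation, $\Vol(\Layer_{i,j})$ and $\Vol(\Layer_{i,j}\cap D_Q)$ depend on neither $\omega$ nor $Q$. Choose the $n_{i,j}$ to sum to $n$ and, up to rounding, to be proportional to $(C+\eta)^{-j}\Vol(\Layer_{i,j})$. For large $n$, (A1) holds, $n_{i,j}\asymp n$, and $N\ge cn$.

\emph{Ambiguous cells.} Define
\[
U_Q^\pm=\{(u,y):u\in Q,\ \pm\psi((u-u_Q)/\rho)\ge3,\ |y|\le h\}\subset D_Q.
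\]
These two sets have the same volume, of order $h^\kappa$. Their points are at vertical distance between $2h$ and $5h$ from the graph of $\phi$, whose slope is at most $1$. So $h<|s|\le5h$ on them. If $\omega_Q=1$, it follows that $U_Q^+\subset\Layer_{0,\ell-1}$ and $U_Q^-\subset\Layer_{1,\ell-1}$. If $\omega_Q=-1$, the roles are exchanged.

Call $Q$ \emph{ambiguous} if $D_Q$ contains exactly two samples, one in $U_Q^+$ and one in $U_Q^-$. This can be read from the data. Let $J$ be the number of ambiguous cells.

Draw $\omega$ uniformly. The likelihood of the data, including the side information, takes one positive value on all consistent $\omega$ and is zero on the others. Here $\omega$ is consistent if every point lies in its reported layer and the two outermost layers receive $n_{0,\ell-1}$ and $n_{1,\ell-1}$ points. Flipping the sign of an ambiguous cell preserves consistency. Therefore, given the data and the other signs, the signs of the ambiguous cells are independent and uniform.

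The $2^J$ choices give different partitions, so exact recovery has probability at most $\E[2^{-J}]$.

We also have $\E[\err]\ge\E[J]/n$. Indeed, if there are fewer than $\frac12\min_in_{i,0}$ mistakes, the best matching pairs each cluster with the output part holding most of its core. This matching is determined by the data and the output. Under it, each of the $2J$ samples in ambiguous cells is wrong with conditional probability at least $1/2$. Otherwise the number of mistakes is at least $\frac12\min_in_{i,0}$. This exceeds $2J$, since $J\le Kh^{-(m-1)/2}\le Kn^{(m-1)/(m+1)}$.

\emph{Counting ambiguous cells.} Let
\[
\zeta_{i,j}=\frac{\Vol(\Layer_{i,j}\cap D_Q)}{\Vol(\Layer_{i,j})}\le Kh^\kappa,\qquad f_i=\frac{\Vol(U_Q^+)}{\Vol(\Layer_{i,\ell-1})}\ge ch^\kappa.
\]
A given cell is ambiguous with probability
\[
P_1=\prod_i\frac{n_{i,\ell-1}f_i}{1-\zeta_{i,\ell-1}}\ \prod_{i,j}(1-\zeta_{i,j})^{n_{i,j}}\ge c\,(nh^\kappa)^2e^{-Knh^\kappa}.
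\]
Two given cells are both ambiguous with probability
\[
P_2=\prod_i\frac{n_{i,\ell-1}(n_{i,\ell-1}-1)f_i^2}{(1-2\zeta_{i,\ell-1})^2}\ \prod_{i,j}(1-2\zeta_{i,j})^{n_{i,j}}\le(1+Kh^\kappa)P_1^2,
\]
where we used $1-2\zeta\le(1-\zeta)^2$. There are $\Theta(h^{-(m-1)/2})$ cells, and $1\le nh^\kappa\le1+Kn\gamma^\kappa$. Hence
\[
\E J\ge c\,nh\,e^{-Knh^\kappa}\ge c\,n^{1-1/\kappa}e^{-Kn\gamma^\kappa},\qquad\operatorname{Var}J\le\E J+Kh^\kappa(\E J)^2.
\]
The first inequality proves (a) on average over $\omega$, and hence for some $\omega$.

Now let $\gamma\le c(\log n/n)^{1/\kappa}$ with $c$ small. Since $\kappa>1$, we get $\E J\to\infty$, and also $h\to0$. By Chebyshev's inequality $J\to\infty$ in probability. So $\E[2^{-J}]\to0$, which proves (b).
\end{proof}

\section{Limitations and Future Directions}\label{app:limits}

\begin{enumerate}
\item The upper bounds concern our modified framework. We make no claim about FlowRank with its random-walk density estimate, and we report no experiments.
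\item The algorithm needs $m$ and valid bounds $C$, $\Delta$ and $W$. Its constants depend at least exponentially on $m$.
\item The lower bound is proved for $k=2$, $N\asymp n$ and $\delta$ near $1$. We do not identify the sharp constant in the exponent or in the exact recovery threshold.
\item The points lie exactly on $\M$, and the density jumps between layers. The optimal error under ambient noise, or with gradual transitions between layers, remains open.
\end{enumerate}

\end{document}
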